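# Optimal Exponents of Data-Independent Line-Point Hashing in Low and High Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—To find the stored configurations near a local path, a motion planner can sample the path and issue point queries, or it can hash the whole line at once, as Pan and Manocha proposed. We ask how much the second option can ever gain. Consider $N$ points in the Euclidean unit ball of dimension $d$, a search radius $r=N^{-\theta}$ with fixed $\theta>0$, and a fixed approximation factor. We determine the optimal trade-off between space and query cost over all data-independent hashing and filtering schemes in three regimes: $d$ fixed, $d$ growing more slowly than $\log N$, and $d$ growing faster than $\log N$. Costs count bucket operations, up to factors $N^{o(1)}$. In fixed dimension, the best hashing exponent for lines is $\min\{1,(1-1/d)\theta\}$. In growing dimension, no such scheme with polynomial space beats both a linear scan and the $1/r$ probes of sampling. When $d/\log N\to\infty$, sampling followed by asymmetric Gaussian filtering is optimal, and the exponent has a closed form. The results extend to query flats of any fixed dimension.**

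## I. Introduction

A sampling-based planner can predict whether a local path is in collision from the previously tested configurations that lie close to it. Retrieving them is a *line-point* query: the database consists of points, while the query is a line.

Pan & Manocha (2016) consider two ways to answer it. The first replaces the line by about $1/r$ sample points, where $r$ is the search radius relative to the size of the space. They set this aside as inefficient. The second embeds lines and points in a common space and applies locality-sensitive hashing (LSH) there. Their exponent also depends on $r$, however, and it approaches that of a linear scan as $r$ shrinks. Is this a defect of one embedding, or must every hash function for lines pay for sampling the line?

**Main Results:** We answer this question for all schemes whose buckets are chosen independently of the data. Let $r=N^{-\theta}$, with $\theta>0$ and the approximation factor $c>1$ fixed. In fixed dimension $d\ge2$, the optimal line-point LSH exponent is $\min\{1,(1-1/d)\theta\}$. When $d/\log N\to\infty$, it is

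$$
\rho^*(c,\theta)=\begin{cases}
\left(\dfrac{c^2+1-(c^2-1)\sqrt{1-\theta}}{2c}\right)^2, & \theta\le \dfrac{4c^2}{(c^2+1)^2},\\[2ex]
\min\{1,\theta\}, & \text{otherwise.}
\end{cases}\tag{1}
$$

This rises from the point-query value $1/c^2$ as $\theta\to0$ to a linear scan at $\theta=1$. Both formulas are special cases of complete space-query trade-offs for query flats (Theorem 1). The time to evaluate a hash function is not counted.

The main new tool is a localization theorem (Theorem 2). It says that when a scheme rejects far points at a polynomial rate, a typical bucket can serve a query line at only a few positions along it. In growing dimension and with polynomial space, the number of these positions is smaller than any fixed power of $N$. In this sense the scheme samples the line, however it was designed.

Section II reviews earlier work and defines the model, and Section III states the trade-offs. Sections IV and V give the constructions and the lower bounds. Section VI derives the LSH exponents.

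## II. Related Work and Background

We first compare our problem with earlier work on line queries, incidences and point queries. We then define the schemes to which our results apply.

### A. Line and Flat Queries

Quadratic embeddings have been used for hyperplanes (Jain et al. 2010), subspaces (Basri et al. 2011) and lines (Pan & Manocha 2016). The Hamming family of Pan and Manocha has collision probabilities $\frac1\pi\cos^{-1}(r^2/C)$ and $\frac1\pi\cos^{-1}(c^2r^2/C)$ with $C\ge1$, so its exponent is $1-O(r^2)$. Xie et al. (2026) show that exact embeddings of this kind need $\Theta(d^2)$ coordinates, and they propose a graph-based index instead. Their bound does not restrict other hash functions.

Data-dependent structures need not depend on $r$. Andoni et al. (2009) answer line queries in time $d^{O(1)}N^{1/2+\epsilon}$ with polynomial space, and Mulzer et al. (2015) extend the approach to flats.

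### B. Incidences and Point Queries

Aiger et al. (2017) report approximate incidences in two and three dimensions by combining a primal grid with a dual grid. Our fixed-dimensional construction is a randomized form of their idea. The new part is the proof that it is optimal among data-independent filters. Göös et al. (2026) rule out constant-cost randomized protocols for exact point-line incidence. That is a related obstruction, but it does not give exponents for approximate search.

For point queries, the optimal Euclidean LSH exponent in high dimension is $1/c^2$ (Andoni & Indyk 2008, O'Donnell et al. 2014). Asymmetric Gaussian filters trade space for query time (Andoni et al. 2017, Christiani 2017), and we use those filters in Section IV-B. We know of no earlier determination of the optimal exponent for line queries.

### C. Locality-Sensitive Hashing and Filtering

Data points lie in the unit ball $\mathbb B\subset\mathbb R^d$. A query is a $k$-dimensional affine flat $F$ that meets $\mathbb B$, so lines have $k=1$. A pair $(x,F)$ is *near* if $\operatorname{dist}(x,F)\le r$ and *far* if $\operatorname{dist}(x,F)\ge cr$. All maps and membership relations are assumed jointly measurable.

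**Definition** A *$(p_1,p_2)$-hash family* is a random map $h$ from points and flats to a countable set. The probability that $h(x)=h(F)$ must be at least $p_1$ for near pairs and at most $p_2$ for far pairs.

To cover multiple tables and multiple probes, we also allow an object to use many buckets.

**Definition** A *$(U,V,K)$-filter family* is a $\sigma$-finite measure $\mu$ on indices $i$, together with a set of points $A_i$ and a set of flats $B_i$ for each index, such that:

- $\mu\{i:x\in A_i\}\le U$ for every $x$, and $\mu\{i:F\in B_i\}\le V$ for every $F$;
- the *weight* $\mu\{i:x\in A_i,\ F\in B_i\}$ is at least $1$ for near pairs and at most $1/K$ for far pairs.

To build an index, draw buckets from a Poisson process of intensity $\mu$. In expectation the index stores at most $NU$ entries, and a query probes at most $V$ buckets and meets at most $N/K$ far entries. A given near point is found with probability at least $1-1/e$. We call $V+N/K$ the *query cost*.

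Conversely, any data-independent bucket scheme with constant success probability gives a filter family: take $\mu$ proportional to the expected number of buckets. This is essentially the list-of-points model of Andoni et al. (2017).

## III. Overview

This section fixes the asymptotic notation and states the main theorem.

### A. Notations and Symbols

The parameters $k\ge1$, $c>1$ and $\theta>0$ are fixed, $r=N^{-\theta}$, and $N\to\infty$. The dimension $d>k$ may depend on $N$. Matrices carry the Frobenius norm.

For constants $\alpha,\beta\ge0$ and $\kappa>0$, the triple $(\alpha,\beta,\kappa)$ is *achievable* if there are filter families with

$$U\le N^{\alpha+o(1)},\qquad V\le N^{\beta+o(1)},\qquad K\ge N^{\kappa-o(1)}.$$

### B. Optimal Trade-offs

***Theorem 1:*** Let $\alpha,\beta\ge0$ and $\kappa>0$.

(a) If $d$ is fixed, then $(\alpha,\beta,\kappa)$ is achievable if and only if $\beta+\dfrac{\alpha}{d-k}\ge k\theta$.

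(b) If $d\to\infty$, then achievability requires $\beta\ge k\theta$. If also $d=o(\log N)$, this condition is sufficient.

(c) If $d/\log N\to\infty$, then $(\alpha,\beta,\kappa)$ is achievable if and only if $\beta\ge k\theta$ and

$$\sqrt{\alpha+\kappa}+\sqrt{\beta-k\theta+\kappa}\ \le\ c\left(\sqrt\alpha+\sqrt{\beta-k\theta}\right).\tag{2}$$

The conditions remain necessary if the families exist only for infinitely many $N$.

Sufficiency is proved in Section IV and necessity in Section V.

## IV. Filters for Line and Flat Queries

In each construction we first describe an unnormalized measure. We then divide it by a lower bound on the weight of a near pair.

### A. Disk Filters: Low-Dimensional Case

Let $d$ be fixed, $m=d-k$ and $\gamma=\min\{1,(c-1)/4\}$, and choose $\lambda\in[r,1]$. An index consists of a center $p\in3\mathbb B$, under Lebesgue measure, and a uniformly random $k$-dimensional linear subspace $E$. It defines the disk $\Delta=p+(E\cap\lambda\mathbb B)$.

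The filter accepts the points within $\gamma r$ of $\Delta$. It accepts the flats that pass within $(1+2\gamma)r$ of every point of $\Delta$. Since $1+3\gamma<c$, far pairs have weight zero.

Call $E$ *$\epsilon$-aligned* with $F$ if every unit vector of $E$ is within $\epsilon$ of the direction space of $F$. The Grassmannian has dimension $km$, so this event has probability $\Theta(\min\{1,\epsilon\}^{km})$. We obtain three estimates.

- A point is accepted with measure $\Theta(\lambda^kr^m)$, for each choice of $E$.
- If $F$ is accepted, then $p$ is within $3r$ of $F$ and $E$ is $(6r/\lambda)$-aligned. This has measure $O(r^m(r/\lambda)^{km})$.
- If $(x,F)$ is near, $x$ is accepted, and $E$ is $\gamma r/(2\lambda)$-aligned, then $F$ is accepted. So near pairs have weight $\Omega(\lambda^kr^m(r/\lambda)^{km})$.

After normalization, $U=O((\lambda/r)^{km})$ and $V=O(\lambda^{-k})$. Taking $\lambda=N^{-\min\{\beta/k,\theta\}}$ proves sufficiency in Theorem 1(a).

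For Theorem 1(b), accept the points within $\gamma r$ of $p$ and the flats within $(1+\gamma)r$ of $p$. Far pairs again have weight zero. A near pair is accepted whenever its point is, so $U=1$. The centers that accept a given flat are covered by $O(r^{-k})$ balls of radius $3r$. Hence $V=O(r^{-k}(3/\gamma)^d)$, which is $N^{k\theta+o(1)}$ when $d=o(\log N)$.

### B. Sampled Gaussian Filters: High-Dimensional Case

Assume the conditions of Theorem 1(c), and put

$$\lambda=\sqrt\alpha+\sqrt{\beta-k\theta},\qquad \delta=\tfrac12\left(\sqrt\alpha-\sqrt{\beta-k\theta}\right).$$

Equation 2 gives $\lambda>0$. For $s\ge1$ define

$$e_1(s)=(\lambda s/2+\delta/s)^2,\qquad e_2(s)=(\lambda s/2-\delta/s)^2.$$

Then $e_1(1)=\alpha$ and $e_2(1)=\beta-k\theta$. The difference $e_1-e_2$ is constant, and $\sqrt{e_1(s)}+\sqrt{e_2(s)}=\lambda s$. Equation 2 therefore says that $e_1(c)-e_1(1)\ge\kappa$.

Fix a small $\eta>0$ and a large $W$. Let $G$ be a centered Gaussian field on $\mathbb R^d$ with covariance $\exp(-|x-y|^2/(2W^2r^2))$. Set

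$$\tau_1=\lambda W-\frac{\delta}{2W},\qquad \tau_2=\lambda W+\frac{\delta}{2W}.$$

On each flat choose a grid of $O((\eta r)^{-k})$ samples that forms an $\eta r$-net of $F\cap2\mathbb B$. Accept $x$ if $G(x)\ge\tau_1\sqrt{2\log N}$. Accept $F$ if one of its samples $y$ has $G(y)\ge\tau_2\sqrt{2\log N}$.

Let $\pi_1$ and $\pi_2$ be the probabilities of the threshold events for a single $x$ and a single $y$. Let $q(s)$ be their joint probability when $|x-y|=sr$. It decreases in $s$ by Slepian's inequality.

Write $\varrho=e^{-s^2/(2W^2)}$. For fixed $s>1$, as $W\to\infty$,

$$\frac{\tau_2-\varrho\tau_1}{\sqrt{1-\varrho^2}}\to\sqrt{e_1(s)}>0,\qquad \frac{\tau_1-\varrho\tau_2}{\sqrt{1-\varrho^2}}\to\sqrt{e_2(s)}>0.$$

Because both numerators are positive, the Gaussian density on the accepting quadrant is largest at its corner. Laplace's method gives

$$\frac{\log(1/q(s))}{\log N}\to\tau_1^2+\frac{(\tau_2-\varrho\tau_1)^2}{1-\varrho^2}=\tau_2^2+\frac{(\tau_1-\varrho\tau_2)^2}{1-\varrho^2}\qquad(N\to\infty).$$

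Since $\pi_j=N^{-\tau_j^2+o(1)}$, the exponent of $\pi_j/q(s)$ tends to $e_j(s)$ as $W\to\infty$.

A near pair has a sample within $(1+\eta)r$ of its point, so we normalize by $q(1+\eta)$. For a far pair, fix $s_0>c$ with $e_1(s_0)>e_1(c)+k\theta$. Only $O(1)$ samples are within $s_0r$ of the point. The unnormalized weight is thus $O(q(c)+r^{-k}q(s_0))=O(q(c))$ for large $W$.

Up to errors that vanish as $W\to\infty$, we obtain the exponents

$$e_1(1+\eta),\qquad k\theta+e_2(1+\eta),\qquad e_1(c)-e_1(1+\eta)$$

for $U$, $V$ and $K$. None of these estimates depends on $d$. Letting $\eta\to0$ and $W\to\infty$ sufficiently slowly proves sufficiency in Theorem 1(c).

## V. Lower Bounds based on Localization

By weakening the parameters, we may assume $U=N^{\alpha+o(1)}$, $V=N^{\beta+o(1)}$ and $K=N^{\kappa+o(1)}$. Our hard instances lie in a ball of constant radius. We dilate $\mathbb B$ to contain them, after which $r=\Theta(N^{-\theta})$. Every argument below applies along any infinite sequence of values of $N$.

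### A. Localization along the Query

Fix an integer $m\ge1$ and $\eta\in(0,1]$. For $a\in[0,1]^m$ and a *slope* $b\in[0,1]^{m\times k}$, let

$$F_{a,b}=\{(t,a+bt):t\in\mathbb R^k\}\subset\mathbb R^{k+m}.$$

The distance from $(t,a+bt+z)$ to $F_{a,b}$ lies between $|z|/\sqrt{1+km}$ and $|z|$. The pair is therefore far when $|z|\ge C_0r$, where $C_0=c\sqrt{1+km}$.

Let $Q=\lceil e^{\sqrt{\log N}}\rceil$, and let $J$ be the largest integer with $rQ^J\le1$. Define

$$T=(Q^{-J}\mathbb Z)^k\cap[0,1)^k,\qquad Y=[-1,k+2]^m.$$

Then $Q=N^{o(1)}$, $J=O(\sqrt{\log N})$ and $|T|=N^{k\theta-o(1)}$.

We allow filters to accept points fractionally. Filter $i$ now consists of a function $f_i:T\times\mathbb R^m\to[0,1]$ that vanishes outside $T\times Y$, and a set $B_i$ of pairs $(a,b)$. Given $(i,a,b)$, the *near mass* of a set $I\subset\mathbb R^k$ is

$$\Lambda(I)=\frac1{|T|}\sum_{t\in I\cap T}\mathbb E_z\,f_i(t,a+bt+z),\tag{3}$$

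where $z$ is uniform in the ball $|z|\le\eta r$. For a quantity $X(i,a,b)$, write

$$\mathcal E[X]=\int_{[0,1]^m}da\int_{[0,1]^{m\times k}}db\int_{\{i:(a,b)\in B_i\}}X\,d\mu(i).$$

***Theorem 2:*** (Localization) Let $U,V,K$ be as above, with $\kappa>0$. Suppose that for all $t,y,a,b$ and all $|z|\ge C_0r$,

$$\int f_i(t,y)\,d\mu\le U,\qquad \mu\{i:(a,b)\in B_i\}\le V,\qquad \int_{\{i:(a,b)\in B_i\}}f_i(t,a+bt+z)\,d\mu\le\frac1K.$$

Then there are sets $T^*=T^*(i,a,b)\subset T$, each of size at most $M=N^{\alpha/m+o(1)}$, such that

$$\mathcal E[\Lambda(T^*)]\ge(1-o(1))\,\mathcal E[\Lambda(T)]-o(1).$$

The proof is in Appendix A. The idea is to tilt the query about one of its near points. If the bucket also serves the query somewhere else, a suitable tilt turns those near points into far points. Since far collisions are rare, the original and tilted slopes cannot both be typical. Each scale at which the near mass spreads out therefore eliminates most slopes, and serving all slopes then forces $U$ to be large.

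### B. Low-Dimensional Case

Let $d$ be fixed. Apply Theorem 2 with $m=d-k$ and $\eta=1$, taking $f_i$ to be the indicator of $A_i\cap(T\times Y)$. Every pair in Equation 3 is near, so $\mathcal E[\Lambda(T)]\ge1$. Also $\Lambda(T^*)\le M/|T|$ and $\mathcal E[1]\le V$. Hence

$$1-o(1)\le \frac{VM}{|T|}=N^{\beta+\alpha/m-k\theta+o(1)},$$

which proves necessity in Theorem 1(a).

If $d\to\infty$, restrict the family to a coordinate subspace of dimension $k+m$. This gives $\beta+\alpha/m\ge k\theta$ for every fixed $m$, and so $\beta\ge k\theta$. Theorem 1(b) follows.

### C. High-Dimensional Case

After localization, what remains is a statement about point queries. Let $P_u$ denote convolution with the Gaussian distribution $\mathcal N(0,uI_D)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathbb R^D)$.

***Theorem 3:*** Let $\nu$ be a $\sigma$-finite measure on indices $\xi$, and let $\varphi_\xi,\psi_\xi:\mathbb R^D\to[0,1]$ have bounded supports. Suppose that $\int\|\varphi_\xi\|_1d\nu\le U'$ and $\int\|\psi_\xi\|_1d\nu\le V'$, with $U',V'$ finite. If $\Phi(u)=\int\langle\psi_\xi,P_u\varphi_\xi\rangle\,d\nu$ is not identically zero, then

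$$u^{-1/2}\left(\sqrt{\log\frac{U'}{\Phi(u)}}+\sqrt{\log\frac{V'}{\Phi(u)}}\right)$$

is nonincreasing for $u>0$.

Appendix B proves this by standard semigroup interpolation (Bakry et al. 2014). The same calculation underlies the energy inequalities for Schrödinger bridges (Conforti & Tamanini 2021), and we claim no novelty for this ingredient.

*Proof of necessity in Theorem 1(c):* We already know that $\beta\ge k\theta$. Fix $m\ge1$ and $\eta\in(0,1)$. Restrict the family to $\mathbb R^{k+m}\times\mathbb R^D$, where

$$D=\min\{d-k-m,\lceil\log^2N\rceil\}.$$

Let $\Pi=[0,D^{-1/2}]^D$ and $\Pi^+=[-r,D^{-1/2}+r]^D$. Their volume ratio is $(1+2r\sqrt D)^D\le2$ for large $N$. We use the queries $F_{a,b}\times\{p\}$ with $p$ uniform in $\Pi$, and the variances

$$u_1=\frac{(1-\eta^2)r^2}{D},\qquad u_2=\frac{(1+\eta)c^2r^2}{D}.$$

First we localize. Treat $(i,p)$ as a filter index. With $\zeta\sim\mathcal N(0,u_1I_D)$ and $y\in Y$, set

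$$
\begin{aligned}
f_{i,p}(t,y)&=\mathbb P_\zeta\left[p+\zeta\in\Pi^+\text{ and }(t,y,p+\zeta)\in A_i\right],\\
B_{i,p}&=\{(a,b):F_{a,b}\times\{p\}\in B_i\}.
\end{aligned}
$$

The extra coordinates can only increase distances, so the hypotheses of Theorem 2 hold. With probability $1/2-o(1)$ we have $|\zeta|^2\le Du_1$. In that case $p+\zeta\in\Pi^+$ and $|z|^2+|\zeta|^2\le r^2$, so the pair is near. Thus $\mathcal E[\Lambda(T)]\ge1/2-o(1)$, and Theorem 2 gives $\mathcal E[\Lambda(T^*)]\ge1/4$ for large $N$.

Next we apply Theorem 3 in the last $D$ coordinates. Let $\xi=(i,a,b,t,z)$. Let $\nu$ be the product of $\mu$ and the uniform distributions of $a,b,t,z$, divided by $\operatorname{vol}\Pi$. Take the indicator functions

$$
\begin{aligned}
\varphi_\xi(p')&=\mathbf 1\left[p'\in\Pi^+,\ (t,a+bt+z,p')\in A_i\right],\\
\psi_\xi(p)&=\mathbf 1\left[p\in\Pi,\ (a,b)\in B_{i,p},\ t\in T^*(i,p,a,b)\right].
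\end{aligned}
$$

We may take $U'=2U$. Since $T^*$ does not depend on $t$, we may take $V'=VM/|T|$.

By construction, $\Phi(u_1)=\mathcal E[\Lambda(T^*)]\ge1/4$. At variance $u_2$, the pair is far unless a $\chi^2_D$ variable falls below $D/(1+\eta)$. This has probability $e^{-\Omega(D)}=N^{-\omega(1)}$. Every pair has weight at most $U$, so

$$\Phi(u_2)\le 1/K+UN^{-\omega(1)}\le 2/K.$$

Put $\beta_m=\beta-k\theta+\alpha/m$. Comparing $u_1$ with $u_2$ in Theorem 3, dividing by $\sqrt{\log N}$ and letting $N\to\infty$, we get

$$\sqrt{\alpha+\kappa}+\sqrt{\beta_m+\kappa}\le\frac{c}{\sqrt{1-\eta}}\left(\sqrt\alpha+\sqrt{\beta_m}\right).$$

Letting $m\to\infty$ and $\eta\to0$ gives Equation 2. ■

## VI. Results and Discussions

We now return to ordinary LSH, in which each object has one bucket per table. Let $p^*(N)$ be the supremum of $p_1$ over all hash families with $p_2\le1/N$. An index built from such a family uses about $1/p_1$ tables.

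***Theorem 4:*** (Optimal LSH exponent) We have $p^*(N)=N^{-\rho+o(1)}$, where

- $\rho=\min\left\{1,\frac{d-k}{d-k+1}\,k\theta\right\}$ if $d$ is fixed;
- $\rho=\min\{1,k\theta\}$ if $d\to\infty$ and $d=o(\log N)$;
- $\rho=\rho^*(c,k\theta)$, as in Equation 1, if $d/\log N\to\infty$.

*Proof:* We always have $p^*\ge1/N$: put everything in one bucket with probability $1/N$, and otherwise separate points from flats.

A hash family gives a $(1/p_1,1/p_1,p_1/p_2)$-filter family, by counting its buckets with weight $1/p_1$. So if $p_1=N^{-\rho+o(1)}$ and $p_2\le1/N$ along a subsequence, with $\rho<1$, then $(\rho,\rho,1-\rho)$ satisfies the conditions of Theorem 1.

Conversely, suppose that this triple is achievable. Put $L=\max\{U,V,N/K\}\le N^{\rho+o(1)}$. Draw filters from a Poisson process of intensity $\mu/L$ and order them randomly. Hash each object to the first filter that accepts it. Use two different dummy values for unaccepted points and unaccepted flats.

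A far pair collides with probability at most $1/(KL)\le1/N$. A near pair collides if exactly one filter accepts either object and that filter accepts both. This has probability at least $e^{-2}/L$.

The optimal exponent is therefore the least $\rho<1$ for which $(\rho,\rho,1-\rho)$ is achievable, or $1$ if there is none. The first two cases follow at once. In the third, write $\vartheta=k\theta$. The conditions become

$$\rho\ge\vartheta,\qquad 1+\sqrt{1-\vartheta}\le c\left(\sqrt\rho+\sqrt{\rho-\vartheta}\right).$$

For $\vartheta<1$, they hold at $\rho=\vartheta$ exactly when $\vartheta\ge4c^2/(c^2+1)^2$. Otherwise the second is tight at the optimum, which implies $\sqrt\rho-\sqrt{\rho-\vartheta}=c(1-\sqrt{1-\vartheta})$. Solving these two equations for $\sqrt\rho$ gives Equation 1. ■

| | $\theta=1/4$ | $\theta=1/2$ | $\theta=3/4$ | $\theta=1$ |
|---|---|---|---|---|
| Embedding of Pan & Manocha | 1 | 1 | 1 | 1 |
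| Sampling with symmetric filters | 0.438 | 0.625 | 0.813 | 1 |
| Optimum, $d/\log N\to\infty$ | 0.361 | 0.518 | 0.750 | 1 |
| Optimum, $d=7$ | 0.214 | 0.429 | 0.643 | 0.857 |
| Optimum, $d=2$ | 0.125 | 0.250 | 0.375 | 0.500 |

TABLE I: Limiting query exponents for lines with $c=2$. The second row is $\theta+(1-\theta)/c^2$, obtained from Section IV-B with $\delta=0$. It leaves part of the space budget $N^{1+\rho}$ unused.

**Remark** By Theorem 1(b), when $d\to\infty$ every filter index with polynomial space has query cost at least $\min\{N,r^{-k}\}N^{-o(1)}$. For lines with $\theta\ge1$, this is essentially a linear scan. For $d=N^{o(1)}$, the structure of Andoni et al. (2009) needs only $N^{1/2+\epsilon}$ time. At these radii, a polynomial speedup from buckets therefore requires choosing them according to the data.

**Remark** No other embedding can remove the dependence on $r$, even in the plane. Suppose that line-point hash families existed for $r\to0$ with $r^{o(1)}\le p_1<1$ and $\log p_1/\log p_2\le\rho_0<1$. Take $N=\lceil r^{-1/2}\rceil$ and concatenate $\lceil\rho_0\log N/\log(1/p_1)\rceil$ independent copies. The near probability is then at least $N^{-\rho_0-o(1)}$, and the far probability is at most $1/N$. This contradicts the lower bound for $d=2$ and $\theta=2$.

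## VII. Conclusion and Future Work

Hashing a whole line can save a power of the resolution in fixed dimension. With polynomial space, that saving disappears as the dimension grows. When $d/\log N\to\infty$, sampling the line and filtering the samples attains the optimal data-independent exponents.

Several questions remain. For $d=\Theta(\log N)$ we have the necessary condition $\beta\ge k\theta$, but not the exact trade-off. Our constructions bound bucket operations only, and we have not optimized their evaluation time or tested them in a planner. Finally, the lower bounds concern worst-case databases. It would be useful to know how much better one can do on the samples that a planner actually stores.

## Appendix A
## Proof of Theorem 2

A *cell* of depth $j\in\{0,\dots,J\}$ is a half-open $Q$-adic subcube of $[0,1)^k$ of side $Q^{-j}$. Let $I_j(t)$ be the cell of depth $j$ that contains $t$.

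Define the *far mass* $\Lambda'$ as in Equation 3, but with $z$ uniform in the shell $C_0r\le|z|\le2\sqrt k\,Qr$. The hypotheses give $\mathcal E[\Lambda'(T)]\le1/K$ and $\mathcal E[1]\le V$.

**Step 1: Choosing $T^*$.** Fix $(i,a,b)$. Call a cell $I$ *weak* if

$$\Lambda(I)<\frac{|I\cap T|}{QV|T|}\qquad\text{or}\qquad\Lambda(I)<\frac KQ\Lambda'(I).$$

The maximal weak cells are disjoint. Their total near mass is therefore at most $1/(QV)+(K/Q)\Lambda'(T)$, which contributes at most $2/Q$ under $\mathcal E$.

Call a child $I'$ of a cell $I$ *heavy* if $\Lambda(I')\ge Q^{-k-1}\Lambda(I)$, and *light* otherwise. A cell has $Q^k$ children, so at least one is heavy. The light cells of any one depth carry near mass at most $\Lambda(T)/Q$.

Call $t\in T$ *regular* if it lies in no weak or light cell. The irregular positions contribute at most

$$\frac2Q+\frac JQ\,\mathcal E[\Lambda(T)]\tag{4}$$

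to $\mathcal E[\Lambda(T)]$.

Let $n_j(t)$ be the number of heavy children of $I_{j-1}(t)$. For a value $M$ chosen in Step 3, define

$$T^*=\Big\{t\text{ regular}:\ \prod_{j=1}^Jn_j(t)\le M\Big\}.$$

A descent from the root that always picks a uniformly random heavy child reaches a regular $t$ with probability $1/\prod_jn_j(t)$. Hence $|T^*|\le M$.

**Step 2: Few slopes leave a regular position outside $T^*$.** Fix $i$, $t_0\in T$ and $y\in\mathbb R^m$. For each slope $b$, consider the flat through $(t_0,y)$, so that $a=y-bt_0$. The definitions in Step 1 make sense for every $a\in\mathbb R^m$ and do not involve $B_i$. Denote the resulting masses by $\Lambda_b$ and $\Lambda'_b$.

Let $S=S(i,t_0,y)$ be the set of slopes for which $t_0$ is regular but not in $T^*$. We claim that

$$\operatorname{vol}S\le\Gamma M^{-m},\tag{5}$$

where $\Gamma=(\log N)^{O(J)}=N^{o(1)}$ does not depend on $i$, $t_0$, $y$ or $M$.

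On $S$, each mass $\Lambda_b(I_{j-1}(t_0))$ lies in $[1/(QV|T|),1]$, and each $n_j(t_0)$ lies in $[1,Q^k]$. Partition $S$ according to the integer parts of the binary logarithms of these $2J$ numbers. There are $(\log N)^{O(J)}$ classes. Fix a nonempty class $S'$, on which $\bar n_j\le n_j(t_0)<2\bar n_j$. Then $\prod_j\bar n_j\ge M/2^J$.

Put $\sigma_j=rQ^j$. Fix $1\le j\le J$ and $b'\in S'$. Let $I=I_{j-1}(t_0)$, and let $H$ be the union of the children of $I$ that are heavy for $b'$. With $C_1=C_0+1+\sqrt k$, we show that

$$|(b-b')(t-t_0)|\le C_1r\qquad\text{for all }t\in H\text{ and all }b\in S'\text{ with }\|b-b'\|\le\sigma_j.\tag{6}$$

Suppose that this fails at some point of a heavy child $I'$. The diameter of $I'$ is $\sqrt kQ^{-j}$ and that of $I$ is $\sqrt kQ^{1-j}$. So throughout $I'$,

$$(C_0+1)r<|(b'-b)(t-t_0)|\le\sqrt k\,Qr.$$

For every $t\in I'$, the ball that defines $\Lambda_{b'}$ then lies inside the shell that defines $\Lambda'_b$. Compare their volumes, and then use that $I'$ is heavy for $b'$ and that $b,b'$ are in the same class:

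$$\Lambda'_b(I)\ \ge\ \Big(\frac{\eta}{2\sqrt kQ}\Big)^m\Lambda_{b'}(I')\ \ge\ \Big(\frac{\eta}{2\sqrt kQ}\Big)^m\frac{\Lambda_b(I)}{2Q^{k+1}}\ =\ N^{-o(1)}\Lambda_b(I).$$

But $I$ is not weak for $b$. Hence $\Lambda_b(I)>0$ and $\Lambda'_b(I)\le(Q/K)\Lambda_b(I)=N^{-\kappa+o(1)}\Lambda_b(I)$. For large $N$ this is a contradiction, which proves Equation 6.

By Equation 6, every row of $b-b'$ belongs to the symmetric convex set

$$Z=\{v\in\mathbb R^k:\ |v\cdot(t-t_0)|\le C_1r\text{ for all }t\in H\}.$$

Since $H\subset I$ and $C_1\ge\sqrt k$, this set contains the ball of radius $\sigma_{j-1}$ about the origin.

To bound its volume we use the standard maximum-determinant argument. Choose $w_1,\dots,w_k$ in the closure of $H-t_0$ so as to maximize $|\det(w_1,\dots,w_k)|$. By Cramer's rule, every vector of $H-t_0$ has coefficients in $[-1,1]$ in this basis. The absolute determinant is therefore at least $2^{-k}\operatorname{vol}H\ge2^{-k}\bar n_jQ^{-jk}$. The constraints $|v\cdot w_l|\le C_1r$ now give

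$$\operatorname{vol}Z\le(4C_1)^k\,\sigma_j^k/\bar n_j.$$

Take a maximal $\sigma_{j-1}$-separated subset of $S'\cap\operatorname{Ball}(b',\sigma_j)$. The open balls of radius $\sigma_{j-1}/2$ around its elements are disjoint and lie in $b'+2Z^m$. The subset thus has $O((Q^k/\bar n_j)^m)$ elements.

Define $v_j=\sup_{b'\in S'}\operatorname{vol}(S'\cap\operatorname{Ball}(b',\sigma_j))$. We have

$$v_0=O(r^{km}),\qquad v_j\le O\big((Q^k/\bar n_j)^m\big)\,v_{j-1}.$$

Since $\sigma_J\le1$, the class $S'$ is covered by $O(\sigma_J^{-km})$ balls of radius $\sigma_J$ centered in $S'$. Therefore

$$\operatorname{vol}S'\le2^{O(J)}\,\sigma_J^{-km}\,r^{km}\,Q^{Jkm}\prod_j\bar n_j^{-m}\le2^{O(J)}M^{-m}.$$

Summing over the classes proves Equation 5.

**Step 3: Integrating.** For fixed $t_0$, consider the integral under $\mathcal E$ of $\mathbb E_zf_i(t_0,a+bt_0+z)$, restricted to the triples for which $t_0$ is regular and outside $T^*$. Substitute $y=a+bt_0$, and drop the constraints $a\in[0,1]^m$ and $(a,b)\in B_i$. By Equation 5, the integral is at most

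$$\int d\mu(i)\int_{\mathbb R^m}\operatorname{vol}S(i,t_0,y)\;\mathbb E_zf_i(t_0,y+z)\,dy\ \le\ \Gamma M^{-m}\,U\operatorname{vol}Y.$$

Choose $M=(\Gamma QU)^{1/m}=N^{\alpha/m+o(1)}$, which makes this $O(1/Q)$. Averaging over $t_0$ and adding Equation 4, we obtain

$$\mathcal E[\Lambda(T\setminus T^*)]\le O(1/Q)+(J/Q)\,\mathcal E[\Lambda(T)].$$

Since $J/Q\to0$, the theorem follows. ■

## Appendix B
## Proof of Theorem 3

Discard the indices for which $\varphi_\xi$ or $\psi_\xi$ vanishes almost everywhere, and omit the subscript $\xi$. The smoothed functions take values in $(0,1)$, so $0<\Phi(u)<\min\{U',V'\}$. The $u$-derivatives of the Gaussian kernel have locally bounded $L^1$ norms, so we may differentiate $\Phi$ under the integral sign.

For every $v\in(0,u)$, the heat equation and integration by parts give

$$-\Phi'(u)=\frac12\int\langle\nabla P_v\varphi,\nabla P_{u-v}\psi\rangle\,d\nu.$$

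Integrating over $v$ and applying the Cauchy-Schwarz inequality, we get $-u\Phi'(u)\le\sqrt{E_\varphi E_\psi}$. Here

$$E_\varphi=\frac12\int d\nu\int_0^u\Big\langle P_{u-v}\psi,\frac{|\nabla P_v\varphi|^2}{P_v\varphi}\Big\rangle\,dv,$$

and $E_\psi$ is defined by exchanging the two functions.

The function $g(v)=\langle P_{u-v}\psi,\ P_v\varphi\,\log(1/P_v\varphi)\rangle$ is nonnegative. By the heat equation,

$$g'(v)=\frac12\Big\langle P_{u-v}\psi,\frac{|\nabla P_v\varphi|^2}{P_v\varphi}\Big\rangle.$$

Consequently

$$E_\varphi\le\int\Big\langle\psi,\ P_u\varphi\,\log\frac1{P_u\varphi}\Big\rangle\,d\nu\le\Phi(u)\log\frac{V'}{\Phi(u)}.$$

The last step is Jensen's inequality for the concave function $s\log(1/s)$ under the measure $\psi\,dx\,d\nu$, whose total mass is at most $V'$. Symmetrically, $E_\psi\le\Phi(u)\log(U'/\Phi(u))$.

Put $L_1=\log(U'/\Phi)$ and $L_2=\log(V'/\Phi)$. We have shown that $L_1'=L_2'\le\sqrt{L_1L_2}/u$. Hence

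$$\frac{d}{du}\log\big(\sqrt{L_1}+\sqrt{L_2}\big)=\frac{L_1'}{2\sqrt{L_1L_2}}\le\frac1{2u},$$

which is the stated monotonicity. ■
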